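# Minimizing a Sum of p-Norms in poly(md)·(log log(1/ε))² Newton Steps, for All Data and All Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Toh, and Sun proved that a smoothing Newton method for a sum of $m$ Euclidean norms on $\mathbb R^d$ is eventually quadratically convergent under two nondegeneracy conditions. We treat sums of $p$-norms, impose no condition on the solutions, and obtain nonasymptotic rates in exact real arithmetic. For arbitrary data and exponents in $[1,\infty]$, relative error $\epsilon$ is reached after $O((md)^3\Lambda^2)+(md)^{O(1)}\Lambda$ Newton systems, where $\Lambda=\log_2\log_2(4/\epsilon)$. This count excludes a combinatorial search for starting points, whose cost is not polynomial. For exponents at most $\bar p<\infty$, a variant without that search has relative error at most $2^{-2^k}$ after $Ck$ operations. Here $C$ is polynomial in the dimensions, in $\bar p$, and in the logarithm of the ratio of the optimal value to the smallest nonzero residual entry at a solution.

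**Key Words.** Sum of norms, degeneracy, quadratic convergence, doubly logarithmic complexity.

## 1. Introduction

Given $a_i\in\mathbb R^d$, $A_i\in\mathbb R^{n\times d}$, and $p_i\in[1,\infty]$, we study

$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\|a_i-A_i^Tx\|_{p_i}.\tag{1}$$

Facility location and shortest networks of given topology are special cases. For $0<\epsilon<1$, we call $x$ an $\epsilon$-solution if $f(x)\le(1+\epsilon)f^*$.

The quadratic convergence results of Refs. 1–3 assume strict complementarity. For $p_i=2$, Zhou, Toh, and Sun (Ref. 4, Theorem 4.2) removed this assumption but kept two others at the limit point:

- (A1) The sum of the nonvanishing terms has a positive-definite Hessian.
- (A2) The matrices $A_i$ of the vanishing terms jointly have full column rank.

Their theorem does not say when the quadratic phase begins. The recent doubly logarithmic bound of Ref. 5 for semidefinite programs likewise needs a regularity condition and applies beyond an instance-dependent threshold.

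Among bounds independent of conditioning, interior-point methods for (1) need a number of steps proportional to $\log(1/\epsilon)$; see Ref. 6. Algebraic methods (Ref. 7) achieve $\log\log(1/\epsilon)$, but they need rational exponents and are exponential in the number of variables. If every $p_i$ is $1$ or $\infty$, then (1) is a linear program, for which strongly polynomial algorithms have been announced (Ref. 8).

We prove two results, neither of which assumes (A1), (A2), uniqueness, or strict complementarity.

- Theorem 4.1 bounds the number of Newton systems by a polynomial in $md$ and $\log\log(1/\epsilon)$, independently of the data and the exponents. The algorithm also performs an integer search that is exponential in $md$.
- Theorem 5.1, for finite exponents, counts all operations. It gives quadratic convergence from the start, at a cost per iteration that is polynomial in the dimensions, the largest exponent, and the logarithm of one residual ratio.

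The method follows a central path inside a fixed multiplicative box. We show that the path is almost stationary there, except near boundedly many parameter values. If it leaves the box, it reveals information about the magnitudes of a solution.

Several ideas come from earlier work. The Newton estimates follow Nesterov and Nemirovskii (Ref. 9). Long steps along nearly straight parts of a path go back to Vavasis and Ye (Ref. 10). The alternative of either solving or rescaling is Chubanov's (Ref. 11). The search by balanced points adapts Chen, Li, and Yannakakis (Ref. 12), and we obtain these points as tropical medians (Ref. 13).

Section 2 turns (1) into a monotone equation, and Section 3 gives the algorithm. Sections 4 and 5 prove the two theorems. Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is a vector of ones. Products, quotients, and inequalities of vectors are componentwise. For $z>0$, we put $|h|_z=\|h/z\|$. Subscripts are dropped when clear. Each real arithmetic operation, comparison, or evaluation of a power counts as one operation.

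## 2. Reformulation

We use a form of the compatibility condition of Ref. 9.

**Definition 2.1.** Let $F:\mathbb R^N_{++}\to\mathbb R^N$ be monotone and twice continuously differentiable. Put $[h]_z=(h^TF'(z)h)^{1/2}$. For $\beta\ge1$, we call $F$ *$\beta$-regular* if, for all $z>0$ and all $h,k,l$,

$$|k^TF''(z)[h,l]|\le\beta\big(|k|[h][l]+|h|[k][l]+|l|[h][k]\big).\tag{2}$$

Monotone affine maps and $z\mapsto-1/z$ are 1-regular. Positive multiples of $\beta$-regular maps are $\beta$-regular, and so are their sums, by the Cauchy–Schwarz inequality.

On a positive segment $z_\tau=z+\tau h$, $0\le\tau\le1$, integrating (2) with $k=l=h$ gives

$$[h]_{z_\tau}^2\le e^{3\beta\gamma}[h]_{z_{\tau'}}^2\quad(0\le\tau,\tau'\le1),\qquad\gamma=\int_0^1|h|_{z_\tau}\,d\tau.\tag{3}$$

In particular,

$$[h]_{z_\tau}^2\ge[h]_z^2/2\qquad\text{if }|h|_z\le1/(20\beta).\tag{4}$$

**Lemma 2.1.** Let $s$ be a coordinate of $z$, let $t$ be a nonempty sum of coordinates, and let $g=s^\alpha t^{1-\alpha}$.

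(i) If $\alpha\ge1$, then $\nabla g$ is $3\alpha$-regular.

(ii) If $0\le\alpha\le1$ and $y$ is a coordinate not occurring in $g$, then $g\nabla y-y\nabla g$ is 6-regular.

**Proof.** Put $\omega_h=t(h)/t(z)$ and $\delta_h=s(h)/s(z)-\omega_h$. Then $|\omega_h|\le|h|_z$ and $|\delta_h|\le2|h|_z$. Differentiation gives

$$g''[h,l]=\alpha(\alpha-1)g\,\delta_h\delta_l,$$

$$g'''[k,h,l]=\alpha(\alpha-1)g\big((\alpha-2)\delta_k\delta_h\delta_l-\omega_k\delta_h\delta_l-\omega_h\delta_k\delta_l-\omega_l\delta_k\delta_h\big).$$

This proves (i), because $2|\alpha-2|+1\le3\alpha$.

For the map in (ii), we have $[h]^2=\alpha(1-\alpha)yg\delta_h^2\ge0$. The form in (2) is

$$-yg'''[k,h,l]+y(k)g''[h,l]-y(h)g''[k,l]-y(l)g''[k,h].$$

Hence (2) holds with the constant $2|\alpha-2|+2\le6$. □

Let $q=2md$. Let $r(x)\in\mathbb R^q$ list the entries of all vectors $\pm(a_i-A_i^Tx)$, with those of term $i$ indexed by $I_i$. Then $f_i(x)$ is the $p_i$-norm of the positive part of $r_{I_i}(x)$.

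Let $x^0$ minimize $\|r(x)\|$, and put $r^0=r(x^0)$. The range of $r$ is $r^0+V$ for a subspace $V\perp r^0$. Let $\Pi$ be the orthogonal projector onto $V$. If $r^0=0$, then $x^0$ solves (1). Otherwise, we scale the $a_i$ so that $f(x^0)=1$. Comparing the $1$-, $2$-, and $\infty$-norms on $\mathbb R^{md}$ shows that

$$1/(md)\le f^*\le1.\tag{5}$$

We use the standard power-cone description of a $p$-norm (see Ref. 14). For $s\in\mathbb R^q_{++}$ and $j\in I_i$, put

$$t_i=\sum_{l\in I_i}s_l,\qquad g_j(s)=s_j^{1/p_i}t_i^{1-1/p_i}.$$

Each $g_j$ is concave and positively homogeneous, and extends continuously to $s\ge0$. Moreover, $\|g_{I_i}(s)\|_{p_i}=t_i$.

Let $N=2q$ and $\eta=2^{-W}$, where $W$ is the least power of two such that $\eta\le\epsilon/(120N)^2$. For $z=[s;y]\in\mathbb R^N_{++}$, define

$$F^0(z)=\begin{bmatrix}\mathbf 1-g'(s)^Ty\\ g(s)-r^0+\Pi y/\eta\end{bmatrix},\qquad F(z)=F^0(z)+\eta(z-1/z).\tag{6}$$

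**Lemma 2.2.** The following statements hold for the map (6).

(i) $F$ is 6-regular, and $[k]_z\le\eta^{-8}|k|_z$ for $z\in[\eta^7,\eta^{-7}]^N$.

(ii) $F$ has a zero in $[\eta^6,\eta^{-6}]^N$.

(iii) If $\|zF(z)\|\le\eta$, then any $x$ with $r(x)=r^0-\Pi y/\eta$ is an $\epsilon$-solution.

**Proof.** (i) The map $F^0$ is a sum of a monotone affine map and maps from Lemma 2.1(ii). Hence $F^0$ and $F$ are 6-regular. On the stated box,

$$[k]^2\le\big(N^2\eta^{-14}+\eta^{-15}+\eta^{-13}+\eta\big)|k|^2\le\eta^{-16}|k|^2.$$

(ii) A variational inequality with a continuous map on a compact convex set has a solution (Ref. 15). Let $z$ solve the one for $F$ on $[\eta^6,\eta^{-6}]^N$. Then $F(z)^T(z-\mathbf 1)\le0$, so monotonicity of $F^0$ gives

$$\eta\|z-\mathbf 1\|^2+\eta\sum_j(z_j+1/z_j-2)\le\|F(\mathbf 1)\|\,\|z-\mathbf 1\|.$$

Since $\|F(\mathbf 1)\|\le\sqrt N(2d+1+1/\eta)\le\eta^{-2}$, the sum is at most $\eta^{-6}/4$. Thus $z$ is interior to the box, and $F(z)=0$.

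(iii) Write $r=r(x)$. The hypothesis and the identity $g'(s)s=g(s)$ give

$$F^0(z)\ge-\eta z,\qquad \mathbf 1^Ts-y^Tr=z^TF^0(z)\le2N\eta-\eta\|z\|^2.\tag{7}$$

Hence $r\le g(s)+\eta y$, and so $f(x)\le\mathbf 1^Ts+\eta\mathbf 1^Ty$.

Let $x^*$ solve (1), and put $r^*=r(x^*)$. There is $s^*\ge0$ with $g(s^*)\ge r^*$ and $\mathbf 1^Ts^*=f^*$. Indeed, for $j\in I_i$, take $s_j^*=(r_j^*)_+^{p_i}/f_i(x^*)^{p_i-1}$ if $p_i<\infty$ and $f_i(x^*)>0$, and $s_j^*=f_i(x^*)/(2d)$ otherwise. By concavity and (7),

$$y^Tr^*\le y^Tg'(s)s^*\le f^*+\eta s^Ts^*.$$

Since $r-r^*\in V$,

$$y^T(r-r^*)=-\|\Pi y\|^2/\eta-(\Pi y)^Tr^*\le\eta\|r^*\|^2/4.$$

Combining these bounds with (7), $\|r^*\|^2\le q$, and $\|s^*\|\le1$, we get

$$f(x)-f^*\le\eta\big(2N+q/4+s^Ts^*+\mathbf 1^Ty-\|z\|^2\big)\le3N\eta.$$

By (5), this is at most $\epsilon f^*$. □

## 3. Algorithm

Until Theorem 4.1, $F$ is any $\beta$-regular map on $\mathbb R^N_{++}$, and $K=20\beta N$. For $u\in\mathbb R^N_{++}$ and $\mu>0$, define

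$$b(z)=1/u-1/z,\qquad G_\mu=F/\mu+b,\qquad\|h\|_{z,\mu}^2=h^TG_\mu'(z)h=|h|_z^2+[h]_z^2/\mu.$$

Let $\|\cdot\|^*_{z,\mu}$ be the dual norm. It does not increase when $\mu$ decreases, and $\|G_\mu'(z)^{-1}v\|_{z,\mu}\le\|v\|^*_{z,\mu}$. The residual and the speed at $z$ are

$$\lambda_\mu(z)=\|G_\mu(z)\|^*_{z,\mu},\qquad\sigma_\mu(z)=\|G_\mu'(z)^{-1}b(z)\|_{z,\mu}.$$

Let $\mathcal B=\{z:u/K\le z\le Ku\}$. If $z\in\mathcal B$ and $\lambda_\mu(z)\le1$, then for all $k$,

$$|k^Tb(z)|\le(K^2/2)|k|_z,\qquad|k^TF(z)|\le K^2\mu\|k\|_{z,\mu}.\tag{8}$$

**Procedure 3.1.** The inputs are $u>0$ and $\mu_{\min}\in(0,1)$.

*Step 0.* Set $z=u$, $\mu=\mu_0:=K^8(1+\|uF(u)\|)$, and $R=K$.

*Step 1.* If $z_j<u_j/K$ for some $j$, return $z$ and the index $j$. Otherwise, if $z\notin\mathcal B$, return $z$ and the index $0$. Otherwise, if $\mu\le\mu_{\min}$, return $z$ and report success.

*Step 2.* Compute $h=G_\mu'(z)^{-1}b(z)$ and $\sigma=\|h\|_{z,\mu}$. Apply one of the following.

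- (a) If $\sigma\le R^{-4}$, replace $(z,\mu,R)$ by $(z+(1-1/R)h,\ \mu/R,\ R^2)$.
- (b) If $\sigma>R^{-4}$ and $R>K$, replace $R$ by $\sqrt R$ and go to Step 1.
- (c) If $\sigma>R^{-4}$ and $R=K$, replace $\mu$ by $\mu/(1+K^{-5})$.

*Step 3.* Update $z$ by four full Newton steps for $G_\mu(z)=0$. Go to Step 1.

**Lemma 3.1.** Suppose that $\|h\|_{z,\mu}\le1/(10\beta)$. Then $z+h>0$, and the local norms at any two points of the segment $[z,z+h]$ differ by a factor of at most $6/5$. At each point of the segment, the dual norm of

$$G_\mu(z+h)-G_\mu(z)-G_\mu'(z)h$$

is at most $3\beta\|h\|_{z,\mu}^2$. In particular, a Newton step changes a residual $\lambda\le1/(10\beta)$ into one that is at most $3\beta\lambda^2$.

**Proof.** Positivity follows from $|h|_z<1$. Write $\|\cdot\|_\tau$ for the local norm at $z+\tau h$. Since $G_\mu$ is $\beta$-regular, at that point

$$|k^TG_\mu''[h,l]|\le3\beta\|k\|_\tau\|h\|_\tau\|l\|_\tau.$$

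Thus $|(d/d\tau)\ln\|k\|_\tau|\le(3\beta/2)\|h\|_\tau$. Taking $k=h$ gives

$$\|h\|_\tau\le\|h\|_0/(1-3\beta\tau\|h\|_0/2).$$

The total variation of $\ln\|k\|_\tau$ is therefore at most $-\ln0.85<\ln(6/5)$. Taylor's formula bounds the remainder by $(3\beta/2)(6/5)^3\|h\|_0^2\le3\beta\|h\|_0^2$. □

**Lemma 3.2.** At every visit to Step 1, $z>0$ and $\lambda_\mu(z)\le R^{-8}$. On success, for all $k$,

$$|k^TF(z)|\le K^2\big(\mu_{\min}|k|_z+\sqrt{\mu_{\min}}\,[k]_z\big).\tag{9}$$

**Proof.** The first claim holds after Step 0 and is preserved by (b).

In case (a), let $z'$ be the new point, and let $v$ be the Taylor remainder of $G_\mu$ from $z$ to $z'$. With the old values of $\mu$ and $R$,

$$G_{\mu/R}(z')=RG_\mu(z)+Rv+(R-1)\big(b(z)-b(z')\big).$$

Since $\|z'(b(z)-b(z'))\|\le\sigma$, Lemma 3.1 bounds the new residual by

$$R\big((6/5)R^{-8}+3\beta\sigma^2+\sigma\big)\le R^{-2}.$$

In case (c), (8) bounds it by $K^{-8}+K^{-3}\le R^{-2}$.

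In both cases $3\beta\lambda\le1/R$ before Step 3, and hence $\lambda\le R^{-16}$ after it, still with the old $R$. This proves the first claim. Inequality (9) follows from (8). □

The next lemma explains the returned index. Integer vectors $c,\xi\in\mathbb Z^N$ are extended by $c_0=\xi_0=0$.

**Lemma 3.3.** Suppose that Procedure 3.1, called with $u=2^\xi$, returns $z$ and an index $j$. Let $z^*>0$ and $c=\lfloor\log_2z^*\rfloor$. Assume either that $F(z^*)=0$, or that $F=\nabla\Phi$ and $\Phi(z^*)\le\Phi(z)$. Then

$$c_j-\xi_j<\max_{0\le i\le N}(c_i-\xi_i).\tag{10}$$

**Proof.** Put $v=z/u$, $\rho=z^*/u$, $\rho_0=1$, and $M=\max_{0\le i\le N}\rho_i$. We claim that

$$\sum_{i=1}^N(\rho_i/v_i+v_i)\le3NM.\tag{11}$$

This is immediate if $|z^*-z|_z\le1/K$. Otherwise, let $h$ be the positive multiple of $z^*-z$ with $|h|_z=1/K$. Monotonicity in the first case, and convexity in the second, give

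$$\int_0^1h^TF(z+\tau h)\,d\tau\le0.$$

By (4), $h^TF(z)\le-[h]^2/4$. With $\lambda=\lambda_\mu(z)\le K^{-8}$, we obtain

$$h^Tb(z)\ge-\lambda|h|-\lambda[h]/\sqrt\mu+[h]^2/(4\mu)\ge-\lambda|h|-\lambda^2\ge-|h|/K.$$

Scaling $h$ back to $z^*-z$ yields

$$\sum_{i=1}^N(\rho_i-v_i-\rho_i/v_i+1)\ge-\frac1K\sum_{i=1}^N(\rho_i/v_i+1),$$

which implies (11).

By (11) and Step 1, $\rho_j<3NM/K<M/2$, whether $j=0$ or $j\ge1$. Hence

$$2^{c_j-\xi_j}\le\rho_j<M/2<\max_i2^{c_i-\xi_i}.\qquad\square$$

For a finite set $S\subset\mathbb Z^N$, let $S_j(\xi)$ be the set of $c\in S$ that violate (10).

**Lemma 3.4.** If $S\ne\emptyset$, there is $\xi\in\mathbb Z^N$, in the smallest box containing $S$, such that $|S_j(\xi)|\ge|S|/(N+1)$ for $j=0,\dots,N$.

**Proof.** On $\mathbb Z^{N+1}$, consider

$$\phi(\xi)=\sum_{c\in S}\Big((N+1)\max_{0\le i\le N}(c_i-\xi_i)-\sum_{i=0}^N(c_i-\xi_i)\Big).$$

Its values are nonnegative integers, and it is invariant under adding $\mathbf 1$. It therefore has a minimizer with $\xi_0=0$. Lowering $\xi_j$ by one changes $\phi$ by $(N+1)|S_j(\xi)|-|S|$, which must be nonnegative. Finally, $c\in S_j(\xi)$ gives $\xi_j\le c_j$, while $c\in S_0(\xi)$ gives $\xi_j\ge c_j$. □

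**Algorithm 3.1.** The inputs are a positive integer $B$ and $\mu_{\min}$.

*Step 0.* Set $S=\{-B,\dots,B\}^N$.

*Step 1.* Choose $\xi$ as in Lemma 3.4 and call Procedure 3.1 with $u=2^\xi$.

*Step 2.* On success, stop. If the index $j$ is returned, delete $S_j(\xi)$ from $S$ and go to Step 1.

Every call terminates, as Proposition 4.2 will show.

**Theorem 3.1.** If $F$ has a zero $z^*\in[2^{-B},2^B]^N$, then Algorithm 3.1 succeeds within $1+N(N+1)\ln(2B+1)$ calls.

**Proof.** By Lemma 3.3, $\lfloor\log_2z^*\rfloor$ is never deleted. Each unsuccessful call multiplies $|S|$ by at most $1-1/(N+1)$. □

## 4. Doubly Logarithmic Bound

Put $\Gamma=K^{\beta N}$. We write $X\lesssim Y$ if $X\le\Gamma^{O(1)}Y$ with an absolute exponent, and $X\asymp Y$ if this holds in both directions. On $\mathcal C=[1/(2K),2K]^N$, we have $|k|_z\asymp\|k\|$. We abbreviate $\|\cdot\|_{z,1}$ to $\|\cdot\|_z$.

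**Lemma 4.1.** Let $z,z+h\in\mathcal C$ and $z_\tau=z+\tau h$, $0\le\tau\le1$.

(i) $[h]_{z_\tau}^2\asymp[h]_z^2\asymp h^T(F(z+h)-F(z))$.

(ii) If $[h]_z\lesssim1$, then $\|k\|_{z_\tau}\asymp\|k\|_z$ for all $k$, and

$$\|F(z+h)-F(z)-F'(z)h\|_z^*\lesssim[h]_z.$$

**Proof.** In (3), we have $\gamma\le N\ln(4K^2)$. This gives (i).

For $k\ne0$, put $\psi(\tau)=([k]_{z_\tau}^2+\|k\|^2)^{1/2}\asymp\|k\|_{z_\tau}$. By (2),

$$|\psi'|\le\beta|k|_{z_\tau}[h]_{z_\tau}+\beta|h|_{z_\tau}\psi.$$

The first term is $\lesssim\|k\|$, so Gronwall's inequality gives $\psi(\tau)\asymp\psi(0)$. Also, by (2),

$$|k^TF''(z_\tau)[h,h]|\le\beta\big(|k|[h]^2+2|h|[h][k]\big)\lesssim[h]_z\|k\|_z.$$

Taylor's formula completes the proof. □

The key estimate says that the singular values of a single matrix determine where the path can move appreciably within $\mathcal B$. Let $U=\operatorname{diag}(u)$.

**Proposition 4.1.** There is an absolute constant $C_0$ with the following property. Let $z,\bar z\in\mathcal B$ satisfy $\lambda_\mu(z)\le K^{-8}$ and $\lambda_{\bar\mu}(\bar z)\le K^{-8}$. Suppose that $T\ge\Gamma^{C_0}$, that $\bar\mu\le\mu/T^2$, and that $UF'(\bar z)U$ has no singular value in $(\mu/T^2,\mu T^2)$. Then

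$$\sigma_\mu(z)\le4\lambda_\mu(z)+(\Gamma^{C_0}/T)^{1/4}.$$

**Proof.** Replacing $F$ by $v\mapsto UF(Uv)/\mu$, we may assume that $u=\mathbf 1$ and $\mu=1$. Put $G=G_1$, $\lambda=\lambda_1(z)$, $H=F'(\bar z)$, and $w=z-\bar z$. We first construct a point close to $z$ at which $F$ is small.

By (8),

$$\|F(z)\|_z^*\le K^2,\qquad\|F(\bar z)\|_{\bar z}^*\le K^2\sqrt{\bar\mu}\le K^2/T.\tag{12}$$

Lemma 4.1(i) now gives $[w]_{\bar z}^2\lesssim1+[w]_{\bar z}$, so $[w]_{\bar z}\lesssim1$. By Lemma 4.1(ii), the norms at $z$ and $\bar z$ are equivalent in the sense of $\asymp$, and $\|Hw\|^*_{\bar z}\lesssim1$.

Define $w_1=(H+TI)^{-1}Hw$. Then

$$[w_1]_{\bar z}^2+T\|w_1\|^2=w_1^THw\lesssim\big([w_1]_{\bar z}^2+T\|w_1\|^2\big)^{1/2}.$$

Hence $\|w_1\|\lesssim T^{-1/2}$ and $\|H(w-w_1)\|=T\|w_1\|\lesssim T^{1/2}$.

Let $w_0$ be the orthogonal projection of $w-w_1$ onto the span of the right singular vectors of $H$ with singular values at most $T^{-2}$. All other singular values are at least $T^2$. Therefore

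$$\|w-w_0\|\lesssim T^{-1/2},\qquad\|Hw_0\|\lesssim T^{-2},\qquad[w_0]_{\bar z}\lesssim T^{-1}.$$

For $C_0$ large enough, $\hat z=\bar z+w_0$ lies in $\mathcal C$. Lemma 4.1(ii), applied to $\bar z$ and $w_0$, and (12) give $\|F(\hat z)\|_z^*\lesssim1/T$. Thus, with $k=\hat z-z$,

$$\delta:=\max\{|k|_z,\ \|F(\hat z)\|_z^*\}\lesssim T^{-1/2}.$$

Enlarging $C_0$, we may assume that $\delta\le K^{-8}$.

Next we bound $k$ in the local norm. By (4) and (8),

$$[k]_z^2/2\le k^T\big(F(\hat z)-G(z)+b(z)\big)\le(\delta+\lambda)\|k\|_z+K^2\delta/2.$$

Since $\|k\|_z^2\le\delta^2+[k]_z^2$, it follows that

$$\|k\|_z\le2\lambda+2K\sqrt\delta\le1/(10\beta).$$

Let $v=G(\hat z)-G(z)-G'(z)k$. Then

$$b(z)=G'(z)k+G(z)+v-F(\hat z)+\big(b(z)-b(\hat z)\big).$$

The last term has dual norm at most $2\delta$. Applying $G'(z)^{-1}$ and Lemma 3.1, we obtain

$$\sigma_1(z)\le\|k\|_z+\lambda+3\beta\|k\|_z^2+3\delta\le4\lambda+3K\sqrt\delta.$$

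Since $3K\sqrt\delta\lesssim T^{-1/4}$, the result follows for $C_0$ large enough. □

**Proposition 4.2.** Let $L=\log_K(\mu_0/\mu_{\min})$. Procedure 3.1 terminates after solving

$$O(N\log(2+L))+(\beta N)^{O(1)}$$

linear systems with matrices of the form $G_\mu'(z)$.

**Proof.** Fix any visit to Step 2, with current pair $(\bar z,\bar\mu)$. We bound the number of earlier visits, each of which leads to at most five systems.

Use the variables $\theta=\log_K(\mu_0/\mu)$ and $\nu=\log_KR\in\{1,2,4,\dots\}$. The earlier visits have $0\le\theta\le\bar\theta\le L$. Let $\Sigma$ consist of $0$, $\bar\theta$, and those $\theta$ between them for which $\mu$ is a singular value of $UF'(\bar z)U$. Then $|\Sigma|\le N+2$. Put

$$D_0=2C_0\beta N,\qquad D(\theta)=\max\{0,\ \operatorname{dist}(\theta,\Sigma)-D_0\}.$$

If $D(\theta)\ge40\nu$, then Proposition 4.1 applies with $T=\Gamma^{C_0}R^{20}$. It gives $\sigma\le4R^{-8}+R^{-5}\le R^{-4}$, so case (a) occurs.

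We claim that $D(\theta)\le80\nu$ at each visit. This holds initially, and each case preserves it:

- Case (a) increases $D$ by at most $\nu$ and doubles $\nu$.
- Case (b) halves $\nu$, but occurs only if $D<40\nu$.
- Case (c) occurs only if $D<40$, and increases $D$ by less than one.

Consequently, each occurrence of (a) traverses an interval of length $\nu$ on which $D\le81\nu$. This interval contributes at least $1/82$ to

$$\int_0^{\bar\theta}\frac{d\theta}{1+D(\theta)}\le2(N+1)\big(D_0+\ln(1+L)\big).$$

This bounds the number of occurrences of (a). Case (b) occurs no more often than (a). Each occurrence of (c) starts within $40+D_0$ of $\Sigma$ and increases $\theta$ by at least $K^{-6}$, so there are $(\beta N)^{O(1)}$ of them. □

We can now prove the first main result.

**Theorem 4.1.** Let the data of (1) and the exponents $p_i\in[1,\infty]$ be arbitrary, with $f^*>0$. Let $0<\epsilon<1$ and $\Lambda=\log_2\log_2(4/\epsilon)$. Apply Algorithm 3.1 to (6), with $\beta=6$, $B=6W$, and $\mu_{\min}=\eta^{22}$. It stops after

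$$O\big((md)^3\Lambda^2\big)+(md)^{O(1)}\Lambda$$

Newton systems of order $4md$, and its output gives an $\epsilon$-solution through Lemma 2.2(iii). The implied constants are absolute.

**Proof.** We have $\log W=O(\Lambda+\log N)$. By Lemma 2.2(ii) and Theorem 3.1, there are $O(N^2\log W)$ calls. Each has $u\in[\eta^6,\eta^{-6}]^N$, so $\mu_0\le\eta^{-O(1)}$ and $L=O(W)$. Proposition 4.2 gives the count.

The final point lies in $[\eta^7,\eta^{-7}]^N$. By (9) and Lemma 2.2(i),

$$\|zF(z)\|\le K^2(\eta^{22}+\eta^3)\le\eta.$$

Thus Lemma 2.2(iii) applies. □

**Remark 4.1.** Theorem 4.1 replaces the factor $\log(1/\epsilon)$ in the step count of Ref. 6 by $\Lambda^2$, at the price of a higher power of $md$. Unlike the results of Refs. 1–5, it has no initial phase of data-dependent length.

**Remark 4.2.** The theorem does not give polynomial total cost. Finding $\xi$ by enumeration takes $W^{O(N)}$ integer operations, although this computation sees only the returned indices and never the data.

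## 5. Quadratic Convergence at Polynomial Cost

Suppose now that $p_i\le\bar p<\infty$ for all $i$, and keep the normalization (5). Fix any solution $x^*$, put $r^*=r(x^*)$, and define

$$\kappa=f^*/\min\{r_j^*:r_j^*>0\}\ge1.$$

This ratio involves neither Hessians nor multipliers, and the algorithm below does not need to know it.

In this section, $N=q+m$, $\beta=3\bar p$, and $K=20\beta N$. We take $\eta=2^{-W}$, where $W$ is the least power of two with $\eta\le\epsilon/K^2$. Let $j'$ be the index paired with $j$, so that $r_{j'}=-r_j$, and put $(Ev)_j=v_j-v_{j'}$. For $z=[v;t]\in\mathbb R^N_{++}$, define

$$\Phi(z)=\sum_{i=1}^m\frac1{p_i}\Big((p_i-1)t_i+\sum_{j\in I_i}v_j^{p_i}t_i^{1-p_i}\Big)+\frac1\eta\operatorname{dist}(Ev,r^0+V)^2.$$

By Lemma 2.1(i), $F=\nabla\Phi$ is $\beta$-regular.

Choose $x(z)$ so that $r(x(z))$ is the projection of $Ev$ onto $r^0+V$. By Young's inequality, the $i$th summand of $\Phi$ is at least $\|v_{I_i}\|_{p_i}$, with equality when $t_i$ equals this norm. Since $Ev\le v$,

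$$f(x(z))\le\sum_i\|v_{I_i}\|_{p_i}+\sqrt q\operatorname{dist}(Ev,r^0+V)\le\Phi(z)+q\eta/4.\tag{13}$$

**Procedure 5.1.** The inputs are $\epsilon$ and a positive integer $J$. An integer in $[-W,0]$ is *admissible* if it lies within $J$ of an endpoint.

*Step 0.* Set $\xi=0$.

*Step 1.* Call Procedure 3.1 for $F=\nabla\Phi$, with $u=2^\xi$ and $\mu_{\min}=\eta^{22\bar p}$. Record $x(z)$ for the returned $z$.

*Step 2.* Stop on success, or if the returned index $j$ satisfies $j=0$ or $\xi_j=-W$. Otherwise, lower $\xi_j$ to the next admissible integer and go to Step 1.

**Proposition 5.1.** Procedure 5.1 uses $(mdn\bar p)^{O(1)}J\Lambda$ operations. If $J\ge\log_2(2md\kappa)$, it records an $\epsilon$-solution.

**Proof.** There are at most $N(2J+2)$ calls, each with $L=O(\bar pW)$. Proposition 4.2 gives the operation count.

Define $z^*=[v^*;t^*]$ by $v_j^*=\max\{r_j^*,\eta\}$ and $t_i^*=\|v^*_{I_i}\|_{p_i}$. Then $z^*\in[\eta,2)^N$. The entries of $v^*-r_+^*$ and $Ev^*-r^*$ have modulus at most $\eta$, so

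$$\Phi(z^*)\le f^*+2q\eta.$$

By (5) and (13), it suffices to show that some returned point satisfies $\Phi(z)\le\Phi(z^*)+\eta$.

Suppose first that a call succeeds. Then $z\in[\eta^2,\eta^{-1}]^N$, and $k=z-z^*$ satisfies $|k|_z\le\eta^{-4}$. The formula for $g''$ in Lemma 2.1 gives

$$[k]_z^2\le4N\bar p\,\eta^{-1-3\bar p}|k|_z^2+8N\eta^{-3}\le\eta^{-14\bar p}.$$

Convexity and (9) yield $\Phi(z)-\Phi(z^*)\le k^TF(z)\le\eta$.

Suppose instead that no call succeeds and that $\Phi(z)>\Phi(z^*)$ for every returned point. Each coordinate of $z^*$ is either at most $2d\eta$ or at least $1/(md\kappa)$. Hence every entry of $c=\lfloor\log_2z^*\rfloor$ is admissible.

Initially $\xi\ge c$. Whenever this holds, the maximum in (10) is zero, so Lemma 3.3 gives $c_j<\xi_j$. Thus $j\ne0$, $\xi_j\ne-W$, and the update preserves $\xi\ge c$. The procedure would then never stop, a contradiction. □

**Algorithm 5.1.** For each $J=1,2,4,\dots$, let process $J$ run Procedure 5.1 successively with

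$$\epsilon_l=2^{-2^{2^l}},\qquad l=0,1,2,\dots.$$

Interleave the processes by giving process $J$ the time slots whose numbers are odd multiples of $J$. Keep the recorded point with the least value of $f$.

**Theorem 5.1.** Suppose that $1\le p_i\le\bar p<\infty$ and $f^*>0$. There is

$$C=(2mdn\bar p)^{O(1)}\log^2(2\kappa)$$

such that the point $x^k$ held by Algorithm 5.1 after $Ck$ operations satisfies

$$f(x^k)\le\big(1+2^{-2^k}\big)f^*\qquad\text{for every }k\ge1.$$

**Proof.** Let $J$ be the least power of two with $J\ge\log_2(2md\kappa)$, and let $l$ be least with $2^l\ge k$. By Proposition 5.1, the run of process $J$ for $\epsilon_l$ records a point of the required accuracy.

The values of $\Lambda$ for $\epsilon_0,\dots,\epsilon_l$ sum to $O(k)$. This run therefore ends within $(2mdn\bar p)^{O(1)}Jk$ operations of process $J$, which receives one time slot in every $2J$. □

**Remark 5.1.** Let $p_i=2$, and let $[A_1,\dots,A_m]$ have rank $n$. Then $f$ is semialgebraic and $\{f\le2f^*\}$ is compact. On this set, the Łojasiewicz inequality bounds the distance to the solution set by a constant times a positive power of $f-f^*$. Thus $x^k$ approaches the solution set R-quadratically, without (A1) or (A2).

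When both conditions hold, Ref. 4 gives a Q-quadratic primal-dual estimate with one linear system per iteration. We do not claim that one-step estimate.

## 6. Conclusions

For every sum of $p$-norms, the number of Newton systems needed for relative error $\epsilon$ is polynomial in $md$ and $\log\log(1/\epsilon)$. For finite exponents, quadratic convergence holds from the start, at a cost per iteration that is polynomial in the dimensions, $\bar p$, and $\log\kappa$. Both results concern exact arithmetic, and the algorithms have not been tested numerically.

We have not obtained polynomial total cost and independence of $\kappa$ together. A quasipolynomial algorithm is known for $\ell_\infty$ contractions (Ref. 16). However, Procedure 3.1 returns only one index per call, and we do not know how to apply that algorithm to it.
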